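# Huber's mean estimator is nearly optimal among systems of up to $d^{3/2}$ estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For distributions on $\mathbb R^d$ with covariance at most the identity, the Huber mean estimator is known to miss the sub-Gaussian deviation bound by at most a factor $d^{1/4}$. It solves $d$ estimating equations. We determine, up to logarithmic factors, what is gained by solving more. Among deterministic systems of $k$ equations, $d\le k\le d^2$, each judged by its worst root, the smallest attainable factor is $\min\{d^{1/4},d/\sqrt k\}$. We prove this for the maximum bias under a sufficiently small fraction of contamination. For continuous systems, we also prove it for uncontaminated samples at confidence $1-e^{-\beta n}$, where $\beta$ is sufficiently small and the system is held fixed as $n$ grows. In these settings the exponent $1/4$ cannot be lowered with $d^{3/2}$ equations, and beyond that point a blockwise reweighted mean is nearly optimal.

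*Keywords:* Estimating equations; heavy-tailed distribution; Huber loss; large deviations; maximum bias; minimax lower bound

## 1. Introduction

Let $x_1,\dots,x_n$ be independent observations in $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. An estimator of $\mu$ is called sub-Gaussian if, with probability $1-e^{-z}$, its error is of order $\sqrt{\operatorname{tr}(\Sigma)/n}+\sqrt{\|\Sigma\|z/n}$. Such estimators exist under a finite variance alone [11], and some run in polynomial time [10]. On the real line, a single estimating equation suffices [1].

The multivariate Huber estimator keeps that simplicity. Yu, Ren and Zhou [20] build on it to obtain Gaussian approximations and private confidence intervals. Refining a bound of Mathieu [12], they show in their Remark 1 that
$$
\|\widehat\mu_\tau-\mu\|\lesssim\sqrt{\frac{\operatorname{tr}(\Sigma)}n}+\mathrm r(\Sigma)^{1/4}\sqrt{\frac{\|\Sigma\|z}{n}},\qquad \mathrm r(\Sigma)=\frac{\operatorname{tr}(\Sigma)}{\|\Sigma\|},\tag{1}
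$$
with probability $1-2e^{-z}$, for a suitable $\tau$ and $n\gtrsim\max\{\mathrm r(\Sigma),\mathrm r(\Sigma)^{1/2}z\}$. They accept the factor $\mathrm r(\Sigma)^{1/4}$ as the price of a tractable estimator.

There are many ways to try to lower that price. One could change the loss, fit a scale to every coordinate, estimate some principal directions, or add rounds of reweighting. Each of these produces a system of estimating equations. This paper finds the accuracy that $k$ equations of any form can deliver. The answer is governed by
$$
\Gamma=\Gamma(d,k)=\min\Big\{d^{1/4},\ \frac d{\sqrt k}\Big\},\qquad d\le k\le d^2 .
$$

We make three contributions, all for distributions with $\Sigma\preceq I_d$.

(a) *A lower bound for all deterministic systems.* Under an $\epsilon$-contamination with $\epsilon\lesssim\Gamma^2/(d\log d)$, some root has error at least of order $\Gamma\sqrt\epsilon/\log d$. Without contamination, fix a continuous system and a ratio $z/n\lesssim\Gamma^2/d$. For all large $n$, some root then has error at least of order $\Gamma\sqrt{z/n}/\log^{3/2}d$, with probability above $e^{-z}$. In this regime, the second term of (1) is optimal up to logarithms even if we allow $\sqrt d$ times as many equations as Huber's estimator uses.

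(b) *Matching systems.* The factor $\Gamma$ is attained in both problems. Huber's estimator attains it for $k\le d^{3/2}$, and a blockwise reweighted mean attains it for larger $k$.

(c) *A moment-matching theorem.* For any $O(k)$ functions on the discrete cube, we construct a distribution that gives them the same integrals as the uniform law. It consists of a small, strongly off-center part and a remainder with bounded covariance. Controlling the remainder in every direction is the main difficulty.

*Other related literature.* He and Simpson [9] showed that locally linear estimators cannot be bias-minimax in higher dimensions. For radial losses under Gaussian contamination, a bias of order $\epsilon\sqrt d$ is proved in [12,15]. The factor $\mathrm r(\Sigma)^{1/4}$ also appears in an upper bound of [15] for an oracle truncated mean. Barriers for affine-equivariant estimators are given in [2], and optimal monotone estimating functions on the line are studied in [19]. Matching polynomial moments is the basis of the statistical query bounds in [6]. These results do not determine how accuracy depends on the number of equations, and we know of no earlier result that locates the transition at $d^{3/2}$. Our upper bounds use known ideas: the analysis of [20], the accuracy of stationary points of spectral reweighting [3,13,21], and a stability theorem of [5].

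Section 2 states the main theorems and describes the matching systems. Section 3 proves the moment-matching theorem. The Appendix deduces the main theorems.

NOTATION. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\mathrm{KL}$ for relative entropy. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ involve only positive absolute constants. The class $\mathcal P$ consists of the laws on $\mathbb R^d$ with covariance at most $I_d$, and $\mu(P)$ is the mean of $P$. A probability measure $Q$ is an *$\epsilon$-contamination* of $P$ if $Q\ge(1-\epsilon)P$. Throughout, $d\ge2$ and $d\le k\le d^2$.

## 2. Robust mean estimation with $k$ estimating equations

### 2.1. The optimal bias and deviation

A *system of $k$ equations* consists of a set $H$, a map $\Psi:\mathbb R^d\times H\to\mathbb R^k$ and an output map $T:H\to\mathbb R^d$. Each $\Psi(\cdot,\eta)$ is Borel and bounded on bounded sets. We call $\eta$ a *root* for a measure $Q$ if
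$$
\int\Psi(x,\eta)\,dQ(x)=0,
$$
and we require every compactly supported probability measure to have a root. The estimate is $T(\eta)$, where $\eta$ is a root for the empirical measure. The system is *continuous* if each $\Psi(\cdot,\eta)$ is continuous. No regularity in $\eta$ is assumed.

This covers $M$-estimators with $k$ parameters, nuisance parameters included, when the loss has a jointly continuous gradient and the risk attains its minimum. It also covers deterministic procedures that compute $k$ averages in turn, each chosen in view of the earlier ones: take $\Psi_l(x,\eta)=f_l(x;\eta_1,\dots,\eta_{l-1})-\eta_l$. For example, $m$ gradient steps in $\mathbb R^d$ form a system with $k=md$ and a unique root.

**Theorem 2.1.**

*(i) Let $0<\epsilon\le c\,\Gamma^2/(d\log d)$. For every system of $k$ equations, there are $P\in\mathcal P$, a compactly supported $\epsilon$-contamination $Q$ of $P$, and a root $\eta$ for $Q$ such that*
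$$
\|T(\eta)-\mu(P)\|\ge\frac{c\,\Gamma\sqrt\epsilon}{\log d}.
$$

*(ii) Let $0<\epsilon\le1/(10\sqrt d)$. Some continuous system of at most $k$ equations satisfies $\|T(\eta)-\mu(P)\|\le C\,\Gamma\sqrt\epsilon$ for all such $P$, $Q$ and $\eta$.*

The next theorem concerns independent samples without contamination.

**Theorem 2.2.** *Let $0<\beta\le c\,\Gamma^2/d$, and put*
$$
z=\beta n,\qquad \delta=\frac{c\,\Gamma}{\log^{3/2}d}\sqrt{\frac zn}.
$$

*(i) Fix a continuous system of $k$ equations. For every sufficiently large $n$, there is a finitely supported law $P$ with covariance between $I_d/25$ and $I_d$ for which the following holds. With probability greater than $e^{-z}$, a sample of size $n$ from $P$ has a root $\eta$ with $\|T(\eta)-\mu(P)\|\ge\delta$.*

*(ii) For every system of $k$ equations and every $n$ with $z\ge Cd^2\log(n+1)$, the conclusion of (i) holds for approximate roots. Here $\eta$ is an approximate root if $\sum_iw_i\Psi(x_i,\eta)=0$ for some $w_i\in[0,1]$ with $\sum_i(1-w_i)\le Cd^2$.*

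*(iii) There is a continuous system of at most $k$ equations, depending only on $(d,k,\beta)$, with the following property. If $P\in\mathcal P$ and $z\ge d\log d$, then with probability at least $1-e^{-z}$ every root satisfies $\|T(\eta)-\mu(P)\|\le C\,\Gamma\sqrt{z/n}$.*

**Remark 1.** For $k\le d^{3/2}$, the condition on $\beta$ reads $n\gtrsim\sqrt d\,z$, as in (1). The hard distributions have $\mathrm r(\Sigma)\ge d/25$. In the regime of Theorem 2.2(i), replacing the exponent $1/4$ in (1) by $1/4-a$, with $0<a\le1/4$, therefore takes $d^{3/2+2a}$ equations up to logarithms. By (iii), that many suffice on $\mathcal P$.

**Remark 2.** In (i), the system may be tuned to $z/n$, as Huber's parameter is in (1), but the threshold for $n$ depends on the system. Part (ii) allows any dependence on $n$ in exchange for a tolerance. Some regularity or tolerance is indispensable. If a bounded function takes rationally independent values on the cells of a fine grid, then its average alone reveals the whole rounded sample. Considering every root is also necessary, since an unrestricted choice among the roots of $\Psi\equiv0$ could be any estimator. We make no claim about randomized procedures, such as noisy gradient descent.

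### 2.2. Systems that attain the bounds

Huber's system is $\Psi(x,\theta)=\psi_\tau(x-\theta)$ and $T(\theta)=\theta$, where $\psi_\tau(y)=y\min\{1,\tau/\|y\|\}$. The following is the population form of the argument in [20].

**Proposition 2.1.** *Let $\epsilon\le1/(10\sqrt d)$ and $\tau^2=\sqrt d/\epsilon$. If $Q$ is a compactly supported $\epsilon$-contamination of $P\in\mathcal P$, then every Huber root satisfies $\|\theta-\mu(P)\|\le4d^{1/4}\sqrt\epsilon$.*

*Proof.* Write $\mu=\mu(P)$. The Cauchy–Schwarz and Markov inequalities give
$$
\Big\|\int\psi_\tau(x-\mu)\,dP\Big\|\le P(\|x-\mu\|>\tau)^{1/2}\le\sqrt d/\tau .
$$
So the gradient at $\mu$ of the Huber risk under $Q$ has norm at most $\sqrt d/\tau+\epsilon\tau=2\epsilon\tau$. Moreover, $Q(\|x-\mu\|>\tau/2)\le\epsilon+4d/\tau^2\le1/2$. The risk is convex, and it is therefore $\frac12$-strongly convex within distance $\tau/2$ of $\mu$. Since $4\epsilon\tau<\tau/2$, all its minimizers lie within $4\epsilon\tau$ of $\mu$. □

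The second system acts on $\mathbb R^m$. Its parameter is $(\theta,M,b)$, with $M\succeq0$ and $b\in\mathbb R$. Let $G$ be the positive part of $M-(\|M\|-1)I_m$, normalized to have trace one. Then $G$ is continuous in $M$, and $\operatorname{tr}(GM)\ge\|M\|-1$. Put
$$
q(x)=(x-\theta)^{\rm T}G(x-\theta),\qquad w(x)=\min\{1,(b-q(x))_+\}.
$$
The system consists of the $(m+1)(m+2)/2\le3m^2$ equations
$$
\int w\,dQ=1-\epsilon,\qquad\int w\,(x-\theta)\,dQ=0,\qquad\int w\,(x-\theta)(x-\theta)^{\rm T}dQ=M.\tag2
$$

**Proposition 2.2.** *Let $0<\epsilon\le1/10$, and let $Q$ be a compactly supported probability measure. Then (2) has a root. If $Q$ is an $\epsilon$-contamination of a law $P$ with covariance at most $I_m$, then every root satisfies $\|\theta-\mu(P)\|\le6\sqrt\epsilon$.*

*Proof.* Let $\mathcal B$ be a closed ball of diameter $\Delta$ that supports $Q$. The continuous map
$$
(\theta,M,b)\mapsto\Big(\theta+\int w\,(x-\theta)dQ,\ \int w\,(x-\theta)(x-\theta)^{\rm T}dQ,\ b+1-\epsilon-\int w\,dQ\Big)
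$$
sends $\mathcal B\times\{M\succeq0:\operatorname{tr}M\le\Delta^2\}\times[-1,\Delta^2+2]$ into itself. Brouwer's theorem gives a fixed point, which is a root.

Now take any root. Let $\rho=\|\theta-\mu(P)\|$ and $w^*=(1-\epsilon)\,dP/dQ\in[0,1]$. Both $w$ and $w^*$ have integral $1-\epsilon$, and $(w-w^*)(q-b)\le1$ pointwise. Hence
$$
\|M\|-1\le\int wq\,dQ\le1+\int w^*q\,dQ\le2+\rho^2 .
$$
For a unit vector $u$ in the direction of $\mu(P)-\theta$,
$$
(1-\epsilon)\rho=\int(w^*-w)\langle u,x-\theta\rangle\,dQ.
$$
The positive and negative parts of $w^*-w$ have integrals at most $\epsilon$, and they are bounded by $w^*$ and $w$ respectively. By Cauchy–Schwarz, the right side is at most $\epsilon\rho+\sqrt\epsilon+\sqrt{\epsilon(3+\rho^2)}$. Thus $(1-2\epsilon-\sqrt\epsilon)\rho\le(1+\sqrt3)\sqrt\epsilon$, which gives the claim. □

## 3. Moment matching under a covariance constraint

Let $\nu$ be the uniform law on $\Omega=\{-1,1\}^d$, and write $\ell=\log d$.

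**Theorem 3.1.** *There are numbers $\alpha\le1/2$ and $D\ge1/2$, depending only on $(d,k)$ and satisfying $\alpha\gtrsim\Gamma^2/(d\ell)$ and $D\gtrsim\Gamma^2/\ell^2$, with the following property. For every space $V$ of real functions on $\Omega$ with $\dim V\le3k$, there are nonnegative measures $P',R'$ on $\Omega$ such that*
$$
\int f\,d(P'+R')=\int f\,d\nu\quad\text{for all }f\in V,
$$
$$
\int\xi\xi^{\rm T}dP'\preceq2I_d,\qquad R'(\Omega)\le\alpha,\qquad\Big\|\int\xi\,dR'\Big\|^2\ge\alpha D .
$$

The proof considers $N$ random points of the cube, where $N$ is about $\sqrt d+k/d$. We try to move the mean of the first point while preserving the sums of the functions in $V$ and keeping the other points spread out. Section 3.3 shows that if this is impossible, then each point is nearly a linear function of the others, given those sums and a short message. Section 3.2 constructs a joint law under which about $\log d$ such relations cannot hold together.

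### 3.1. Parameters and rounding

We first record an estimate. There is an absolute $c_0>0$ such that, for independent uniform $\zeta,\zeta'\in\{-1,1\}^r$ and any $r\times r$ matrix $B$ with $\|B-I\|_{\rm F}^2\le r/8$,
$$
\mathbb E\exp\{-\|B(\zeta-\zeta')\|^2/2\}\le3e^{-c_0r}.\tag3
$$
Indeed, at least $r/2$ singular values of $B$ are at least $1/2$. So $\|Bx\|\ge\|\Pi x\|/2$ for an orthogonal projection $\Pi$ of rank at least $r/2$. The variable $\|\Pi(\zeta-\zeta')\|^2$ has mean at least $r$. By the Hanson–Wright inequality [17], it falls below $r/2$ with probability at most $2e^{-cr}$. This proves (3).

Let $\kappa>0$ be a sufficiently small absolute constant, and set
$$
K=3k,\qquad s=\Big\lceil\frac{4\ell}{c_0}\Big\rceil,\qquad N=\Big\lceil\sqrt{sd}+\frac{4K\ell}{\kappa d}\Big\rceil,\qquad\Lambda=\frac{\kappa^2d}{\ell}.
$$
Then $N\lesssim d\ell/\Gamma^2$, so $\alpha=1/(3N)$ and $D=\Lambda/(3N)$ have the required orders.

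If this $D$ is below $1/2$, or if $d$ is below a given absolute constant, then $\Gamma^2/\ell^2\lesssim1$. In that case the theorem holds with $\alpha=D=1/2$: let $R'$ be the restriction of $\nu$ to the points with first coordinate $1$, and let $P'=\nu-R'$. We may therefore assume that $d$ is large and $\Lambda/(3N)\ge1/2$. In particular, $s<N\le d$.

Choose an Auerbach basis $(f_l)$ of $V$ in $L^1(\nu)$. Thus $\|f_l\|_1=1$, and the coefficients of any $f\in V$ are at most $\|f\|_1$ in absolute value. By Markov's inequality, the set $\mathcal X=\{\sum_l|f_l|\le2K\}$ has $\nu(\mathcal X)\ge1/2$. Let $\nu_0\le2\nu$ be the uniform law on $\mathcal X$.

Define $\phi:\mathcal X\to\mathbb Z^K$ by $\phi_l=\lfloor Kf_l\rfloor$, padding with zeros if necessary. For $\Xi=(\xi_1,\dots,\xi_N)\in\mathcal X^N$, put
$$
\Phi(\Xi)=\sum_{j=1}^N\phi(\xi_j).
$$
Since $|\phi_l|\le18d^4$, the map $\Phi$ takes at most $d^{8K}$ values.

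### 3.2. A joint law with few linear relations

For a linear map $A:(\mathbb R^d)^N\to(\mathbb R^d)^s$, let $A_0$ be the square block that acts on the first $s$ points. Call $A$ *admissible* if $\|A_0-I\|_{\rm F}^2\le sd/8$.

**Lemma 3.2.** *There are a law $\mathsf C$ of a pair $(\Xi,\Xi')\in\mathcal X^N\times\mathcal X^N$ and a set $\mathcal X_1$ with $\nu_0(\mathcal X_1)\ge1-e^{-\kappa d}$ such that:*

*(a) $\Phi(\Xi)=\Phi(\Xi')$, and given this common value, $\Xi$ and $\Xi'$ are independent and identically distributed.*

*(b) The law $\lambda_0$ of $\Xi$ is exchangeable and has full support, and each $\xi_j$ has law $\nu_0$.*

*(c) For every admissible $A$, we have $\mathsf C(\mathcal E_A)\le e^{-c_0sd/2}$, where*
$$
\mathcal E_A=\big\{\|A(\Xi-\Xi')\|^2\le3000\kappa sd,\ \text{ and }\ \xi_i,\xi_i'\in\mathcal X_1\text{ for all }i\le s\big\}.
$$

*Proof.* For $w:\mathcal X\to(0,\infty)$, let
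$$
\widehat w(t,u)=\sum_\xi w(\xi)\,e^{\mathrm i\langle t,\phi(\xi)\rangle+\mathrm i\langle u,\xi\rangle},\qquad Z_m(w)=\int|\widehat w(t,0)|^{2m}dt,
$$
where $dt$ is the uniform probability measure on $[0,2\pi]^K$. By orthogonality, $Z_m(w)$ is the sum of $\prod_{j\le m}w(\xi_j)w(\xi'_j)$ over all pairs of $m$-tuples with equal $\phi$-sums.

Minimize $Z_N(w)$ subject to $\sum_\xi\log w(\xi)=0$. The minimum is attained because $Z_N(w)\ge\max_\xi w(\xi)^{2N}$. Rescale a minimizer so that $Z_N(w)=1$, and define
$$
\mathsf C(\Xi,\Xi')=\mathbb 1\{\Phi(\Xi)=\Phi(\Xi')\}\prod_{j=1}^Nw(\xi_j)w(\xi_j').
$$
Property (a), exchangeability and full support are immediate. The Lagrange condition says that $w(\xi)\,\partial Z_N/\partial w(\xi)$ does not depend on $\xi$. This quantity is the expected number of occurrences of $\xi$ among the $2N$ points, so (b) follows by symmetry.

Cauchy–Schwarz over the values of $\Phi$ gives $(\sum_\xi w(\xi))^{2N}\le d^{8K}Z_N(w)$. By the choice of $N$, it follows that $\sum_\xi w(\xi)\le e^{\kappa d}$. Hence $\mathcal X_1=\{w\le e^{2\kappa d}/|\mathcal X|\}$ has the required measure. Put $w_1=w\mathbb 1_{\mathcal X_1}$.

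To prove (c), let $U$ be standard Gaussian in $(\mathbb R^d)^s$, and write $A^{\rm T}U=(u_1,\dots,u_N)$. Since $e^{-\|x\|^2/2}=\mathbb Ee^{\mathrm i\langle U,x\rangle}$,
$$
\mathsf C(\mathcal E_A)\le e^{1500\kappa sd}\,\mathbb E\int\prod_{i\le s}|\widehat w_1(t,u_i)|^2\prod_{j>s}|\widehat w(t,u_j)|^2\,dt.\tag4
$$
For fixed $t$, expand the first product, average over $U$ and take absolute values. Using $w_1\le2^{1-d}e^{2\kappa d}$ and (3), we obtain
$$
\mathbb E\prod_{i\le s}|\widehat w_1(t,u_i)|^2\le(2e^{2\kappa d})^{2s}\cdot3e^{-c_0sd}.\tag5
$$

With $m=N-s$, the second product is at most $\sup_u|\widehat w(t,u)|^{2m}$. Write $\widehat w(t,u)^m=\sum_yb_y(t)e^{\mathrm i\langle u,y\rangle}$, where $y$ runs over the sums of $m$ points of the cube. There are at most $(m+1)^d\le e^{d\ell}$ such sums. The integral of $\sum_y|b_y(t)|^2$ is the part of $Z_m(w)$ that comes from pairs with $\sum_j\xi_j=\sum_j\xi_j'$. The Cauchy–Schwarz and Jensen inequalities therefore give
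$$
\int\sup_u|\widehat w(t,u)|^{2m}dt\le e^{d\ell}Z_m(w)\le e^{d\ell}Z_N(w)^{m/N}=e^{d\ell}.\tag6
$$
Since $d\ell\le c_0sd/4$, inequalities (4)–(6) yield
$$
\mathsf C(\mathcal E_A)\le3\cdot4^s\exp\{(1504\kappa-3c_0/4)sd\}.
$$
This proves (c) for small $\kappa$ and large $d$. □

### 3.3. A mean that cannot be moved yields a linear relation

Let $\mathcal M$ be the compact convex set of laws on $\mathcal X^N$ under which $\Phi$ has the same distribution as under $\lambda_0$. For $\lambda\in\mathcal M$, put
$$
a(\lambda)=\mathbb E_\lambda\xi_1,\qquad S(\lambda)=\frac1N\sum_{j\ge2}\mathbb E_\lambda\xi_j\xi_j^{\rm T},\qquad\Upsilon(\lambda)=\frac1\ell\log\operatorname{tr}e^{\ell S(\lambda)}.
$$
Then $\max\{1,\|S\|\}\le\Upsilon\le\|S\|+1$. Our aim is to refute the statement
$$
\|a(\lambda)\|^2\le\Lambda\,\Upsilon(\lambda)^2\quad\text{for all }\lambda\in\mathcal M.\tag7
$$
The next proof uses a low-entropy decomposition in the spirit of [8], followed by a Gaussian form of Maurey's approximation argument [14].

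**Lemma 3.3.** *Assume (7), and let $\Xi\sim\lambda_0$. There are a random message $Y$ generated from $\Xi$, a fixed law $\mathsf Q$, $d\times d$ matrices $B_j=B_j(Y)$ for $j\ge2$, and a vector $b=b(\Phi,Y)$ such that*
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid\Xi)\,\|\,\mathsf Q\big)\le21\kappa d,\tag8
$$
$$
\mathbb E\Big\|\xi_1-\sum_{j\ge2}B_j\xi_j-b\Big\|^2\le73\kappa d,\qquad\mathbb E\sum_{j\ge2}\|B_j\|_{\rm F}^2\le\frac{144\kappa d^2}N.\tag9
$$

*Proof. Step 1: an extremal decomposition.* Define
$$
J(\lambda)=\|a(\lambda)\|^2-2\Lambda\Upsilon(\lambda)^2-\kappa\,\mathrm{KL}(\lambda\|\lambda_0).
$$
The graph of $J$ over $\mathcal M$ is a compact subset of a finite-dimensional space, and so is its convex hull. Hence some finite mixture $\lambda_0=\sum_\omega\pi_\omega\lambda_\omega$, with $\pi_\omega>0$ and $\lambda_\omega\in\mathcal M$, maximizes $\sum_\omega\pi_\omega J(\lambda_\omega)$ among all such mixtures.

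Since $\nu_0\le2\nu$, we have $\Upsilon(\lambda_0)\le3$. The maximum is therefore at least $J(\lambda_0)\ge-18\Lambda$. On the other hand, (7) gives $J\le-\Lambda\Upsilon^2-\kappa\,\mathrm{KL}$. Consequently
$$
\sum_\omega\pi_\omega\Upsilon(\lambda_\omega)^2\le18,\qquad\sum_\omega\pi_\omega\mathrm{KL}(\lambda_\omega\|\lambda_0)\le18\kappa d.\tag{10}
$$

*Step 2: the second-order condition.* Fix $\lambda=\lambda_\omega$. In this step all expectations are under $\lambda$. Let $F$ be a real function with $\mathbb E[F\mid\Phi]=0$. For small $t$, the laws $(1\pm tF)\lambda$ belong to $\mathcal M$ and average to $\lambda$. By maximality, the second derivative of $t\mapsto J((1+tF)\lambda)$ at zero is nonpositive.

Put
$$
W=\frac{e^{\ell S}}{\operatorname{tr}e^{\ell S}},\qquad\dot S=\frac1N\sum_{j\ge2}\mathbb E[F\xi_j\xi_j^{\rm T}],\qquad\chi=\sum_{j\ge2}\xi_j\otimes W^{1/2}\xi_j .
$$
Then $\operatorname{tr}(W\dot S^2)=\|\mathbb E[F\chi]\|^2/N^2$. Along this perturbation, the derivatives at zero satisfy
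$$
(\Upsilon')^2=\{\operatorname{tr}(W\dot S)\}^2\le\operatorname{tr}(W\dot S^2),\qquad\Upsilon''\le\ell\operatorname{tr}(W\dot S^2),\qquad\mathrm{KL}''=\mathbb EF^2.
$$
The middle bound follows by differentiating in an eigenbasis of $S$ and using $(e^x-e^y)/(x-y)\le(e^x+e^y)/2$. The second-order condition thus implies
$$
\|\mathbb E[F\xi_1]\|^2\le h^2\|\mathbb E[F\chi]\|^2+\kappa\,\mathbb EF^2,\qquad h^2=\frac{4\kappa^2d\,\Upsilon}{N^2}.
$$

As in Douglas's factorization lemma [7], this says that the linear map $(h\,\mathbb E[F\chi],\sqrt\kappa F)\mapsto\mathbb E[F\xi_1]$ is a contraction. Extend it by zero on the orthogonal complement of its domain. Let $L:\mathbb R^d\otimes\mathbb R^d\to\mathbb R^d$ be $h$ times its first component. Then $\|L\|\le h$, and
$$
\|\mathbb E[F(\xi_1-L\chi)]\|^2\le\kappa\,\mathbb EF^2
$$
for every $F$ as above. Set $b=\mathbb E[\xi_1-L\chi\mid\Phi]$, and take for $F$ each coordinate of $\xi_1-L\chi-b$. Since $L$ has rank at most $d$, we conclude that
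$$
\mathbb E\|\xi_1-L\chi-b\|^2\le\kappa d,\qquad\|L\|_{\rm F}^2\le\frac{4\kappa^2d^2\,\Upsilon}{N^2}.\tag{11}
$$

*Step 3: from a quadratic relation to a linear one.* Give $(\omega,\Xi)$ the joint law $\pi_\omega\lambda_\omega(\Xi)$. The objects $W,L,b,S,\Upsilon$ are now those attached to $\lambda_\omega$. Let $v=N/(\kappa d)\le1/\kappa$. With independent standard Gaussian vectors $g_j\in\mathbb R^d$, define
$$
y_j=W^{1/2}\xi_j+\sqrt v\,g_j,\qquad Y=(\omega,y_2,\dots,y_N),\qquad B_jx=L(x\otimes y_j).
$$
Take $\mathsf Q=\pi\otimes\mathcal N(0,vI)$. Given $\omega$, the Gaussian part of the left side of (8) equals $N\operatorname{tr}(WS)/(2v)\le\kappa d\,\Upsilon/2$. Together with (10), this proves (8).

Next,
$$
\sum_{j\ge2}B_j\xi_j=L\chi+\sqrt v\sum_{j\ge2}L(\xi_j\otimes g_j).
$$
The last term has mean zero given $(\omega,\Xi)$. Given $\omega$, its mean squared norm is
$$
vN\operatorname{tr}\{L(S\otimes I)L^{\rm T}\}\le vN\Upsilon\|L\|_{\rm F}^2\le4\kappa d\,\Upsilon^2 .
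$$
Finally, $\|B_j\|_{\rm F}^2=\operatorname{tr}\{L(I\otimes y_jy_j^{\rm T})L^{\rm T}\}$, so
$$
\mathbb E\Big[\sum_{j\ge2}\|B_j\|_{\rm F}^2\,\Big|\,\omega\Big]\le N(\Upsilon+v)\|L\|_{\rm F}^2\le\frac{8\kappa d^2\Upsilon^2}N .
$$
Averaging over $\omega$ and using (10) and (11) gives (9). □

### 3.4. Construction of the measures

*Proof of Theorem 3.1.* Suppose that (7) holds, and draw $\Xi\sim\lambda_0$. For each $i\le s$, reorder the points so that $\xi_i$ comes first and the others follow in uniformly random order. Generate a message from the reordered points as in Lemma 3.3. Do this independently for the different $i$, given $\Xi$.

Reordering preserves $\lambda_0$ and $\Phi$. Let $\mathbf Y$ collect the messages and the orderings. The orderings are independent of $\Xi$, so (8) gives a fixed law $\mathsf Q_s$ with
$$
I(\Xi;\mathbf Y)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf Y\mid\Xi)\,\|\,\mathsf Q_s\big)\le21\kappa sd,
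$$
where $I$ denotes mutual information.

The messages determine a linear map $A=A(\mathbf Y)$ of the form $(A\Xi)_i=\xi_i-\sum_{j\ne i}B_{ij}\xi_j$. By (9), there is a vector $\mathbf b(\Phi,\mathbf Y)$ with $\mathbb E\|A\Xi-\mathbf b\|^2\le73\kappa sd$. Because the orderings are random, $\mathbb E\|B_{ij}\|_{\rm F}^2\le288\kappa d^2/N^2$ for each $j\ne i$. Since $N^2\ge sd$,
$$
\mathbb E\|A_0-I\|_{\rm F}^2\le288\kappa sd .
$$

Draw $\Xi'$ as a conditionally independent copy of $\Xi$ given $(\Phi,\mathbf Y)$. Let $\mathsf P$ be the law of $(\Xi,\Xi',\mathbf Y)$. Then $\mathbb E\|A(\Xi-\Xi')\|^2\le292\kappa sd$. Consider the event $\mathcal E$ that $A(\mathbf Y)$ is admissible and $\mathcal E_{A(\mathbf Y)}$ occurs. By Markov's inequality and Lemma 3.2(b),
$$
\mathsf P(\mathcal E)\ge1-\tfrac1{10}-2304\kappa-2se^{-\kappa d}\ge\tfrac12 .
$$
By Lemma 3.2(c), $(\mathsf C\otimes\mathsf Q_s)(\mathcal E)\le e^{-c_0sd/2}$. The data processing inequality therefore gives
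$$
\mathrm{KL}(\mathsf P\,\|\,\mathsf C\otimes\mathsf Q_s)\ge c_0sd/4-\log2 .
$$
However, Lemma 3.2(a) and the chain rule give
$$
\mathrm{KL}(\mathsf P\,\|\,\mathsf C\otimes\mathsf Q_s)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf Y\mid\Xi)\,\|\,\mathsf Q_s\big)+I(\Xi;\mathbf Y\mid\Phi)\le42\kappa sd .
$$
Here $I(\Xi;\mathbf Y\mid\Phi)\le I(\Xi;\mathbf Y)$ because $\Phi$ is a function of $\Xi$. For small $\kappa$ and large $d$, the two bounds contradict each other.

Thus some $\lambda\in\mathcal M$ has $\|a(\lambda)\|>\sqrt\Lambda\,\Upsilon(\lambda)$. Let $\lambda^{(j)}$ be the law of $\xi_j$ under $\lambda$, and let $\bar\lambda=N^{-1}\sum_j\lambda^{(j)}$. The definition of $\mathcal M$ and Lemma 3.2(b) give $\int\phi\,d\bar\lambda=\int\phi\,d\nu_0$.

It remains to undo the rounding. Since $0\le f_l-\phi_l/K<1/K$ on $\mathcal X$, we have $|\int f_l\,d(\bar\lambda-\nu_0)|\le1/K$. Hence $|\int f\,d(\bar\lambda-\nu_0)|\le\|f\|_1$ for all $f\in V$. By the Hahn–Banach theorem, there is a function $g$ with $|g|\le1$ such that $\int f\,d(\bar\lambda-\nu_0)=\int fg\,d\nu$ on $V$. With $\vartheta=1/(3\Upsilon(\lambda))\le1/3$, define
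$$
R'=\frac\vartheta N\lambda^{(1)},\qquad P'=\big(\nu-\vartheta\nu_0-\vartheta g\nu\big)+\frac\vartheta N\sum_{j\ge2}\lambda^{(j)}.
$$
The sum $P'+R'$ has the required integrals. The measure in parentheses lies between $0$ and $\frac43\nu$. So $P'$ is nonnegative, and its second moment matrix is at most $\frac43I+\vartheta S(\lambda)\preceq2I$. Finally, $R'(\Omega)\le1/(3N)=\alpha$ and $\|\int\xi\,dR'\|^2\ge\Lambda/(3N)^2=\alpha D$. □

## Appendix: Proofs of main results

### A.1. Proof of Theorem 2.1

*Part (i).* Take $\alpha$ and $D$ from Theorem 3.1. If $c$ is small enough, then $p=\epsilon/\alpha\le1/2$ and $\epsilon\le1/4$. Put $\sigma^2=1/(8p)$. A subscript $\sigma$ denotes the image of a measure under $\xi\mapsto\sigma\xi$. Let $\upsilon$ be the uniform law on $[-1,1]^d$, and let $\eta$ be a root for
$$
Q_0=(1-2p)\delta_0+p(\nu+\upsilon)_\sigma .
$$
This law has mean zero and second moment matrix $I/6$.

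Apply Theorem 3.1 to the span of the constants and the coordinates of $\xi$ and $\Psi(\sigma\xi,\eta)$. This space has dimension at most $3k$. The probability measure
$$
Q_1=(1-2p)\delta_0+p(P'+R'+\upsilon)_\sigma
$$
then also has mean zero and has $\eta$ as a root.

Remove from $Q_1$ the part $pR'_\sigma$, whose mass is at most $\epsilon$, and normalize the rest to obtain $P_1$. Then $Q_1\ge(1-\epsilon)P_1$, and
$$
\int xx^{\rm T}dP_1\preceq\tfrac43\cdot\tfrac18\cdot\tfrac73\,I\preceq\tfrac12I,\qquad\|\mu(P_1)\|\ge p\sigma\sqrt{\alpha D}=\sqrt{\epsilon D/8}.
$$
By the triangle inequality, one of the pairs $(P,Q)=(Q_0,Q_0)$ and $(P,Q)=(P_1,Q_1)$ satisfies
$$
\|T(\eta)-\mu(P)\|\ge\sqrt{\epsilon D/32}\gtrsim\Gamma\sqrt\epsilon/\log d.\tag{12}
$$

*Part (ii).* If $k\le\max\{3d,d^{3/2}\}$, then $d^{1/4}\lesssim\Gamma$ and Proposition 2.1 applies. Otherwise, let $m=\lfloor k/(3d)\rfloor$. Split the coordinates into $\lceil d/m\rceil$ blocks of size at most $m$, and solve (2) in each block. This uses at most $3md\le k$ equations. By Proposition 2.2, the error is at most $6\sqrt{\epsilon\lceil d/m\rceil}\lesssim\sqrt\epsilon\,d/\sqrt k$. □

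### A.2. Proof of Theorem 2.2

For the lower bounds, set $\epsilon=\beta/(24\log d)$. Take $P,Q,\eta$ satisfying (12), and abbreviate $\Psi=\Psi(\cdot,\eta)$. Both laws are supported on $\mathcal C=[-\sigma,\sigma]^d$, where $\|x\|^2\le d\sigma^2\le d/(16\epsilon)$. Both dominate $p\upsilon_\sigma$. Hence $Q$ has full support in $\mathcal C$, and the covariance of $P$ is at least $I/24$.

Richter's theorem [16] states that the integrals of $r$ integrable functions under a probability measure are reproduced by a probability measure with at most $r+1$ atoms in the same space. Write $Q=(1-\epsilon)P+\epsilon R$, and apply this to $P$ and $R$ separately. We preserve the integrals of $x$, $xx^{\rm T}$ and $\Psi$, and for part (i) also those of $\Psi\Psi^{\rm T}$. From now on, $P$ and $Q$ denote the resulting finitely supported laws.

*A contaminated sample as a large deviation.* Suppose that $Q_n\ge(1-2\epsilon)P$ is the empirical measure of $n$ points of $\mathcal C$, with at most $N_0$ distinct values. Write $Q_n=(1-2\epsilon)P+2\epsilon R_n$, and define the sampling law
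$$
P_n=(1-\gamma)P+\gamma R_n,\qquad\gamma=\frac\epsilon{16d}.
$$
Its covariance lies between $I/25$ and $I$. Its mean is within $2\gamma\sigma\sqrt d\le\sqrt\epsilon/32$ of $\mu(P)$. Since $D\ge1/2$, (12) gives
$$
\|T(\eta)-\mu(P_n)\|\ge\tfrac12\sqrt{\epsilon D/32}\ge\delta .
$$
Comparing the mixture weights shows that $\mathrm{KL}(Q_n\|P_n)\le2\epsilon\log(2\epsilon/\gamma)\le\beta/2$. By the method of types [4, Theorem 11.1.4], a sample from $P_n$ has empirical measure exactly $Q_n$ with probability at least
$$
(n+1)^{-N_0}e^{-n\,\mathrm{KL}(Q_n\|P_n)}\ge(n+1)^{-N_0}e^{-z/2}.\tag{13}
$$
It remains to construct such a $Q_n$ for which $\eta$ is an exact or approximate root.

*Part (i).* We use a topological rounding argument, related to the averaging sets of [18]. Let $\mathcal Y$ be the span of $\Psi(\mathcal C)$, and let $r=\dim\mathcal Y\le k$. By continuity and full support, $\int\Psi\Psi^{\rm T}dQ$ had range $\mathcal Y$ before the discretization, so it still does. As $\int\Psi\,dQ=0$, there are atoms $a_0,\dots,a_r$ of $Q$ such that the vectors $e_j=\Psi(a_j)-\Psi(a_0)$ form a basis of $\mathcal Y$.

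Choose integers $n_a$ with sum $n$ and $|n_a-nQ(a)|\le1$. The residual $y_n=\sum_an_a\Psi(a)\in\mathcal Y$ is bounded in $n$. With $\{\cdot\}$ denoting the fractional part, define
$$
F(u)=\sum_{j=1}^r\Big[\lfloor u_j\rfloor e_j+\Psi\big(a_0+\{u_j\}(a_j-a_0)\big)-\Psi(a_0)\Big],\qquad u\in\mathbb R^r .
$$
This map into $\mathcal Y$ is continuous, and it differs from the isomorphism $u\mapsto\sum_ju_je_j$ by a bounded function. By Brouwer's theorem, $F(u)=-y_n$ has a solution that is bounded in $n$.

For each $j$, transfer $\lfloor u_j\rfloor$ points from $a_0$ to $a_j$, reversing the direction if this number is negative. Then move one more point from $a_0$ to $a_0+\{u_j\}(a_j-a_0)$. For large $n$ all counts remain nonnegative, and the resulting $Q_n$ has $\eta$ as an exact root. Its counts differ from $nQ(a)$ by bounded amounts, so $Q_n\ge(1-2\epsilon)P$ for large $n$. Since $N_0$ is bounded, (13) eventually exceeds $e^{-z}$.

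*Part (ii).* Here $Q$ has $N_0\lesssim d^2$ atoms. Place $\lceil(n-N_0)Q(a)\rceil$ points at each atom $a$, and place the remaining points at any atom. The assumption on $z$ gives $N_0\le\epsilon n$, so $Q_n\ge(1-\epsilon)Q\ge(1-2\epsilon)P$. Weights in $[0,1]$ with total deficit $N_0$ turn this sample into the measure $(n-N_0)Q$, for which $\eta$ is a root. Finally, (13) exceeds $e^{-z}$ because $z>2N_0\log(n+1)$.

*Part (iii).* We use the following special case of [5, Theorem 1.4]. Let $P\in\mathcal P$ and $d\log d\le z\le cn$. With probability at least $1-e^{-z}$, some subset of at least $(1-C_1z/n)n$ observations has mean within $C_1\sqrt{z/n}$ of $\mu(P)$ and covariance at most $C_1^2I$, where $C_1$ is absolute.

On this event, the empirical measure is a $C_1\beta$-contamination of the empirical measure of that subset. Apply the system of Theorem 2.1(ii), with $\epsilon=C_1\beta$, to the data divided by $C_1$, and multiply its output by $C_1$. Every root then has error at most $C\,\Gamma\sqrt\beta+C_1\sqrt\beta$. Since $\Gamma\ge1$, this proves the claim. □
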